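\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Monotone Joint Statistics of Partial Sums of Ordered i.n.d.\ Gamma Random Variables with a Common Shape, and the Sharp SNR Penalty of Generalized Selection Combining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The performance of generalized selection combining (GSC) depends on the joint law of the total path power and the fractions of it carried by the strongest paths. For independent non-identically distributed (i.n.d.) paths, exact expressions for this law are available, but they do not reveal the effect of the power delay profile. We consider $N$ independent gamma variables with arbitrary means and a common shape $\alpha>0$, which covers Rayleigh and Nakagami fading. We prove that, conditionally on the total, the whole vector of captured fractions increases stochastically with the total and with every gap between consecutive reciprocal means. It follows that the signal-to-noise ratio (SNR) penalty for combining only the $L$ best paths is bounded, at every outage level, by a constant that does not depend on the profile and is sharp for each profile. For Rayleigh fading this constant is $(N!/(L!\,L^{N-L}))^{1/N}$. For $\alpha\ge1$ we also show that the penalty decreases strictly from this bound to one as the outage level grows. Applications include capture probability, self-interference, error probability, and the conditional power of tests for equality of variances.
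\end{abstract}

\section{Introduction}

Partial sums of ordered random variables (RVs) arise whenever a receiver keeps only its best observations. A GSC-based RAKE receiver, for example, combines the $L$ strongest of $N$ resolvable paths. To choose $L$, a designer needs to know what fraction of the energy is captured, and how much extra SNR is required to match maximal ratio combining (MRC) of all $N$ paths. The latter quantity is called the SNR penalty.

For independent and identically distributed (i.i.d.) paths these questions are well studied. Nam, Alouini and Yang \cite{NAY} obtained the joint statistics of the partial sums by a moment generating function method. Under Rayleigh or Nakagami fading, the captured fractions are then independent of the total power, a property that characterizes gamma laws with a common scale \cite{Lukacs}. For phase-shift keying over i.i.d.\ Rayleigh paths, Win \emph{et al.} \cite{Win} bounded the SNR penalty by $(N!/(L!\,L^{N-L}))^{1/N}$. Gifford \emph{et al.} \cite{Gifford} treated general two-dimensional constellations and imperfect channel estimates.

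However, practical power delay profiles are not uniform. Nam, Yang, Alouini and Kim \cite{NYAK} therefore derived the joint statistics for i.n.d.\ RVs, together with the capture probability for i.n.d.\ Rayleigh paths. Their formulas are alternating sums over subsets of the paths. They can be evaluated for a given profile, but they do not show how the captured fractions now depend on the total, or whether a design rule obtained for i.i.d.\ paths remains safe. Bounds on the GSC output distribution \cite{Chen} and the high-SNR limit of the penalty \cite{Ma} are known for non-identical paths. To our knowledge, a sharp bound on the penalty valid for all profiles and all SNRs is not.

The closest mathematical result comes from statistics. Cohen and Sackrowitz \cite{CS} proved that Schur-convex tests of homogeneity, conditional on the sum, are unbiased in exponential families with log-concave densities; see \cite{CSt} for earlier work on variances. For gamma RVs with shape $\alpha\ge1$, this compares an arbitrary profile with the uniform one. It does not compare two non-uniform profiles or two values of the total. For normal and Poisson RVs such comparisons follow from Schur-convexity in the means \cite{MOA}, and those arguments are specific to these families. Efron's theorem \cite{Efron} shows that log-concave RVs increase with their sum, but it does not concern their ratios to the sum. Finally, Yu \cite{Yu09,Yu16} compared the quantiles of one statistic, the total or a single order statistic, under heterogeneous and homogeneous parameters. The SNR penalty instead compares two statistics under the same heterogeneous parameters.

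In this paper we establish the missing monotonicity for independent gamma RVs with any common shape $\alpha>0$ (Theorem~\ref{th:main}). Given the total, all captured fractions increase jointly, in the usual stochastic order, when the total grows or when any gap between consecutive rates widens. In physical terms, the deeper the fade, the more evenly the energy is spread, and the i.i.d.\ law is the limit in a complete fade. We deduce a sharp profile-free bound on the SNR penalty (Theorem~\ref{th:bound}). For $\alpha\ge1$ we deduce that the penalty is strictly monotone in the outage level (Theorem~\ref{th:mono}). For exponential RVs we give the bound in closed form and extend it to any two numbers of fingers (Theorem~\ref{th:exp}). We then return to two applications considered in \cite{NYAK} and discuss some others.

\section{Problem Statement and Main Idea}

Let $\gamma_1,\dots,\gamma_N$, $N\ge2$, be independent RVs with probability density functions (PDFs)
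\begin{equation}\label{eq:model}
\frac{\lambda_i^{\alpha}}{\Gamma(\alpha)}\,x^{\alpha-1}e^{-\lambda_i x},\quad x>0,
\qquad 0<\lambda_1\le\cdots\le\lambda_N .
\end{equation}
Thus $\gamma_i$ is the SNR of a Nakagami path with fading parameter $\alpha>0$ and mean $\bar\gamma_i=\alpha/\lambda_i$. Rayleigh fading is the case $\alpha=1$. Let $u_1\ge\cdots\ge u_N$ be the ordered values, and put
\[
S_L=\sum_{n=1}^{L}u_n,\qquad S=S_N,\qquad Y=(\gamma_1,\dots,\gamma_N)/S .
\]
Write $\Delta_s=\{y\in[0,\infty)^N:\sum_i y_i=s\}$ and $\Delta=\Delta_1$. Integrals over $\Delta_s$ use Lebesgue measure in any $N-1$ of the coordinates. For $y\in\Delta$, let $C_L(y)$ be the sum of the $L$ largest coordinates, and let $\mathbf C=(C_1,\dots,C_{N-1})$. The fraction captured by $L$ fingers is $C_L(Y)=S_L/S$.

A function on $\Delta$ is \emph{Schur-convex} if it is a coordinatewise nondecreasing function of $\mathbf C$. Such a function is symmetric, and it does not decrease when two coordinates are moved apart with their sum fixed \cite{MOA}. For random vectors, $U\le_{\rm st}V$ means that $\E f(U)\le\E f(V)$ for all bounded nondecreasing Borel functions $f$. It suffices to check continuous $f$, and the relation is equivalent to the existence of a coupling with $U\le V$ coordinatewise \cite[Sec.~3.3]{MS}.

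For $\theta\in\mathbb R^N$, let $Q_\theta$ be the law on $\Delta$ with PDF proportional to $e^{-\theta\cdot y}\prod_i y_i^{\alpha-1}$, and let $\E_\theta$ and $\Cov_\theta$ refer to it. A change of variables in (\ref{eq:model}) shows that
\begin{equation}\label{eq:cond}
\text{given } S=t,\ \text{the vector } Y \text{ has law } Q_{t\lambda}.
\end{equation}
We write $D$ for a vector with the Dirichlet law $Q_0$. This is the law of $Y$ for i.i.d.\ paths.

Our objective is to show that $\E_\theta\phi$ increases with the gaps $\theta_{i+1}-\theta_i$ for every Schur-convex $\phi$. After differentiation, this is a statement about the sign of a covariance. We proceed in three steps.
\begin{itemize}
\item Step I: Express the covariance through the mean of $\phi$ when a lump of size $r$ is placed on one path and the remaining power is distributed as before.
\item Step II: Show that merging a second, random lump with the first increases this mean. This reduces to an inequality for two paths.
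\item Step III: Use a minimum principle to conclude that lumps exceeding any given size yield at least the overall mean of $\phi$. This determines the sign.
\end{itemize}
The lump is a size-biased jump of a gamma process, as in \cite{PPY}, although no facts about that process will be needed.

\section{Common Functions and Useful Relations}\label{sec:common}

In this section, fix real numbers $\theta_1\le\cdots\le\theta_N$ and a continuous Schur-convex function $\phi$ on $\Delta$. The unit coordinate vectors are denoted by $\mathbf e_i$.

\subsection{Common Functions}
\begin{enumerate}
\item[i)] \emph{Kernels and normalization.} Let $g(x)=x^{\alpha-1}$ and $G(x)=x^\alpha/\alpha$ for $x>0$, and let both vanish for $x\le0$. Then
\begin{equation}\label{eq:gG}
x\,g(x)=\alpha\,G(x)=\alpha\int_0^\infty g(x-v)\,dv .
\end{equation}
Put $\rho(y)=e^{-\theta\cdot y}\prod_i g(y_i)$ and $Z(s)=\int_{\Delta_s}\rho(y)\,dy$. The function $Z(s)/s^{N\alpha-1}$ is positive and extends continuously to $s=0$, so $Z$ is integrable on $(0,1)$.

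\item[ii)] \emph{Weights.} Define
\[
R(r)=\sum_{i=1}^N e^{-\theta_i r},\qquad \pi_i(r)=\frac{e^{-\theta_i r}}{R(r)},\qquad n(r)=R(r)Z(1-r).
\]

\item[iii)] \emph{Lump means.} For $0\le r\le1$, define
\[
\psi_i(r)=\int_\Delta\phi\big((1-r)y+r\mathbf e_i\big)\,Q_{(1-r)\theta}(dy),\qquad
\psi(r)=\sum_{i=1}^N\pi_i(r)\psi_i(r).
\]
These functions are continuous on $[0,1]$, and $\psi(1)=\phi(\mathbf e_1)=\max\phi$.
\end{enumerate}

For $r<1$, scaling and then translating by $r\mathbf e_i$ give
\begin{align}
Z(1-r)\psi_i(r)&=\int_{\Delta_{1-r}}\phi(y+r\mathbf e_i)\rho(y)\,dy,\label{eq:shift0}\\
I_i(r):=e^{-\theta_i r}Z(1-r)\psi_i(r)&=\int_\Delta\phi(y)\,e^{-\theta\cdot y}g(y_i-r)\prod_{l\ne i}g(y_l)\,dy.\label{eq:shift}
\end{align}
Integrating (\ref{eq:shift}) over $r$ and using (\ref{eq:gG}), we obtain
\begin{equation}\label{eq:size}
\int_\Delta y_i\,\phi(y)\rho(y)\,dy=\alpha\int_0^1 n(r)\pi_i(r)\psi_i(r)\,dr .
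\end{equation}
Summing over $i$, and repeating the computation on $\Delta_s$ with $\phi=1$, yields
\begin{equation}\label{eq:sum}
\E_\theta\phi=\frac{\int_0^1 n\psi}{\int_0^1 n},\qquad
sZ(s)=\alpha\int_0^s R(v)Z(s-v)\,dv .
\end{equation}

\subsection{Simplifying Relationships}

The first relation is a standard transposition argument (compare \cite[Ch.~6]{MOA}).

\begin{lemma}\label{lem:swap} (Choice of the path)
For $0\le r<1$, we have $\psi_1(r)\ge\cdots\ge\psi_N(r)$.
\end{lemma}
\begin{IEEEproof}
Let $i<j$, and let $\tilde y$ be $y$ with coordinates $i$ and $j$ exchanged. By (\ref{eq:shift0}) and the symmetry of $\phi$,
\[
Z(1-r)\big[\psi_i(r)-\psi_j(r)\big]
=\int_{\Delta_{1-r}\cap\{y_i>y_j\}}\big[\phi(y+r\mathbf e_i)-\phi(y+r\mathbf e_j)\big]\big[\rho(y)-\rho(\tilde y)\big]dy .
\]
The first bracket is nonnegative by Schur-convexity. The second is nonnegative because $\theta_i\le\theta_j$.
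\end{IEEEproof}

The next relation is the central one. It is derived in Appendices~\ref{ap:pair} and~\ref{ap:merge}.

\begin{lemma}\label{lem:merge} (Merging inequality)
For $0<r<1$,
\begin{equation}\label{eq:merge}
\int_r^1 R(x-r)Z(1-x)\big[\psi(x)-\psi(r)\big]dx\ge0 .
\end{equation}
\end{lemma}

The function $\psi$ need not be monotone. Appendix~\ref{ap:tail} shows that (\ref{eq:merge}) nevertheless controls its tail averages.

\begin{lemma}\label{lem:tail} (Tail inequality)
If the $\theta_i$ are not all equal, then for $0\le r\le1$,
\begin{equation}\label{eq:tail}
\int_r^1 n(x)\big[\psi(x)-\E_\theta\phi\big]dx\ge0 .
\end{equation}
\end{lemma}

\section{Joint Statistics when All $N$ Ordered RVs are Considered}

\begin{theorem}\label{th:main} (Monotonicity of the captured fractions)
Consider two models of the form (\ref{eq:model}) with the same $N$, the same shape $\alpha>0$, and ordered rates $\lambda$ and $\lambda'$. Let $t,t'>0$ satisfy
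\begin{equation}\label{eq:gaps}
t\,(\lambda_{i+1}-\lambda_i)\le t'\,(\lambda'_{i+1}-\lambda'_i),\qquad i=1,\dots,N-1 .
\end{equation}
Then
\begin{equation}\label{eq:main}
\left[\Big(\frac{S_1}{S},\dots,\frac{S_{N-1}}{S}\Big)\,\Big|\,S=t\right]
\le_{\rm st}
\left[\Big(\frac{S'_1}{S'},\dots,\frac{S'_{N-1}}{S'}\Big)\,\Big|\,S'=t'\right].
\end{equation}
In particular, for every $\lambda$ the vector $[\mathbf C(Y)\mid S=t]$ is stochastically nondecreasing in $t$. It is stochastically at least as large as the i.i.d.\ vector $\mathbf C(D)$, and it converges to that vector in law as $t\to0$.
\end{theorem}

\begin{IEEEproof}
Let $\phi$ be continuous and Schur-convex. We first show that
\begin{equation}\label{eq:cov}
\Cov_\theta(\phi,\eta\cdot y)\le0
\quad\text{whenever }\theta_1\le\cdots\le\theta_N\text{ and }\eta_1\le\cdots\le\eta_N .
\end{equation}
If all $\theta_i$ are equal, the numbers $\Cov_\theta(\phi,y_i)$ are equal and sum to zero, so (\ref{eq:cov}) holds.

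Otherwise, subtract a constant from $\phi$ so that $\E_\theta\phi=0$. Put $\bar\eta(r)=\sum_i\pi_i(r)\eta_i$. By Lemma~\ref{lem:swap}, the sequences $\eta_i$ and $\psi_i(r)$ are oppositely ordered. Hence (\ref{eq:size}) and Chebyshev's sum inequality give
\[
Z(1)\Cov_\theta(\phi,\eta\cdot y)
=\alpha\int_0^1 n(r)\sum_i\pi_i(r)\eta_i\psi_i(r)\,dr
\le\alpha\int_0^1\bar\eta(r)\,n(r)\psi(r)\,dr .
\]
Let $U(r)=\int_r^1 n\psi$. Then $U(0)=U(1)=0$ by (\ref{eq:sum}), and $U\ge0$ by Lemma~\ref{lem:tail}. Integration by parts turns the last integral into $\int_0^1\bar\eta'(r)U(r)\,dr$. Since
\[
\bar\eta'(r)=-\sum_{i<j}\pi_i(r)\pi_j(r)(\theta_j-\theta_i)(\eta_j-\eta_i)\le0 ,
\]
inequality (\ref{eq:cov}) follows.

Now take $\eta=t'\lambda'-t\lambda$, which is nondecreasing by (\ref{eq:gaps}). For $0\le z\le1$, the vector $\theta(z)=t\lambda+z\eta$ is also nondecreasing, and
\[
\frac{d}{dz}\E_{\theta(z)}\phi=-\Cov_{\theta(z)}(\phi,\eta\cdot y)\ge0 .
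\]
Apply this to $\phi=f\circ\mathbf C$ with $f$ continuous and nondecreasing. In view of (\ref{eq:cond}), we obtain (\ref{eq:main}). The remaining statements follow by taking $\lambda'=\lambda$, by taking equal rates in the first model, and by noting that $Q_{t\lambda}\to Q_0$ as $t\to0$.
\end{IEEEproof}

Note that (\ref{eq:gaps}) cannot be replaced by majorization of the rates. The vector $(1,1,1+2M)$ majorizes $(1,1+M,1+M)$. Fix $t=1$ and let $M\to\infty$. For the second vector, $Y$ converges to $\mathbf e_1$. For the first, it converges to a Dirichlet vector on two coordinates. Thus the majorizing rates give the smaller conditional mean of $C_1(Y)$.

\section{SNR Penalty when Only the $L$ Best RVs are Combined}

Let $F_L(x)=\Pr[S_L\le x]$ be the outage probability with $L$ fingers. For $1\le L\le N$, passing to the variables $(S,Y)$ gives
\begin{equation}\label{eq:F}
F_L(x)=K\,\E\int_0^{x/C_L(D)}s^{N\alpha-1}e^{-s\lambda\cdot D}\,ds,
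\qquad K=\frac{\prod_i\lambda_i^\alpha}{\Gamma(N\alpha)} .
\end{equation}
Hence $F_L$ is smooth with $F_L'>0$ on $(0,\infty)$. Define
\begin{equation}\label{eq:beta}
\beta_L(p)=\frac{F_N^{-1}(p)}{F_L^{-1}(p)},\qquad
\beta_L^*=\Big(\E\big[C_L(D)^{-N\alpha}\big]\Big)^{1/(N\alpha)} .
\end{equation}
The SNR penalty $\beta_L(p)$ is the factor by which the transmit power must be raised for GSC to match MRC at outage level $p$. The constant $\beta_L^*$ depends only on $N$, $L$ and $\alpha$.

\begin{theorem}\label{th:bound} (Sharp bound for every profile)
In the model (\ref{eq:model}), let $\alpha>0$ and $1\le L<N$. Then for all $x>0$,
\begin{equation}\label{eq:bound}
F_N(x)<F_L(x)\le\E\,F_N\!\big(x/C_L(D)\big)<F_N(\beta_L^*x).
\end{equation}
Consequently $1<\beta_L(p)<\beta_L^*$ for $0<p<1$. Moreover, for every $\lambda$,
\[
\lim_{p\to0}\beta_L(p)=\beta_L^*,\qquad\lim_{p\to1}\beta_L(p)=1 .
\]
\end{theorem}

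\begin{IEEEproof}
The first inequality holds because $S_L<S$ almost surely and the event $\{S_L\le x<S\}$ has nonempty interior. By Theorem~\ref{th:main},
\[
\Pr[S_L\le x\mid S=s]\le\Pr[C_L(D)\le x/s].
\]
Averaging over $S$ gives the second inequality.

By (\ref{eq:F}), the derivative of $z\mapsto F_N(z^{1/(N\alpha)})$ equals $K(N\alpha)^{-1}\E e^{-s\lambda\cdot D}$ at $s=z^{1/(N\alpha)}$. This function of $z$ is therefore strictly concave. Jensen's inequality, applied to the nonconstant RV $z=(x/C_L(D))^{N\alpha}$, gives the third inequality.

As $x\to0$, (\ref{eq:F}) yields
\begin{equation}\label{eq:small}
F_L(x)\sim\frac{K}{N\alpha}(\beta_L^*x)^{N\alpha},\qquad F_N(x)\sim\frac{K}{N\alpha}x^{N\alpha},
\end{equation}
which proves the first limit. For the second, note that $\gamma_1\le S_L\le S$, and that $S$ is stochastically at most a gamma RV with shape $N\alpha$ and rate $\lambda_1$. Both quantiles in (\ref{eq:beta}) are thus asymptotic to $-\lambda_1^{-1}\log(1-p)$ as $p\to1$.
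\end{IEEEproof}

This proof uses only the comparison with the i.i.d.\ case, which for $\alpha\ge1$ can also be taken from \cite{CS}. The next result needs the monotonicity in Theorem~\ref{th:main}.

\begin{theorem}\label{th:mono} (Monotonicity of the SNR penalty)
In the model (\ref{eq:model}), let $\alpha\ge1$ and $1\le L<N$. Then $\beta_L(p)$ is strictly decreasing on $(0,1)$. More precisely,
\begin{equation}\label{eq:slope}
F_L(x)=F_N(t)\quad\Longrightarrow\quad xF_L'(x)<tF_N'(t).
\end{equation}
That is, on a decibel scale the MRC outage curve is strictly steeper than the GSC curve at every outage level.
\end{theorem}

\begin{IEEEproof}
Put $X=\sum_i\lambda_i\gamma_i$. The number $F_L(cx)$ is the probability of $\{S_L\le x\}$ under the rates $c\lambda$. Differentiating at $c=1$ gives
\[
xF_L'(x)=\E\big[(N\alpha-X)\mathbf 1\{S_L\le x\}\big],
\]
and likewise for $F_N$. If $F_L(x)=F_N(t)$, it follows that
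\begin{equation}\label{eq:diff}
tF_N'(t)-xF_L'(x)=\E\big[X\mathbf 1\{S_L\le x\}\big]-\E\big[X\mathbf 1\{S\le t\}\big].
\end{equation}

Let $\mu(s)=\E[X\mid S=s]$ and $\omega(s)=\Pr[S_L\le x\mid S=s]$. By Theorem~\ref{th:main}, $Q_{cs\lambda}(C_L\le x/s)$ is nonincreasing in $c$. Its derivative at $c=1$ is minus the conditional covariance of $X$ and $\mathbf 1\{S_L\le x\}$ given $S=s$. Therefore
\[
\E\big[X\mathbf 1\{S_L\le x\}\mid S=s\big]\ge\mu(s)\omega(s).
\]
Since $\E\,\omega(S)=\Pr[S\le t]$, the right side of (\ref{eq:diff}) is at least
\begin{equation}\label{eq:NP}
\E\Big[\big(\mu(S)-\mu(t)\big)\big(\omega(S)-\mathbf 1\{S\le t\}\big)\Big].
\end{equation}

Efron's theorem \cite{Efron} states that, for independent RVs with log-concave PDFs, the conditional mean of a coordinatewise nondecreasing function given their sum is nondecreasing in that sum. As $\alpha\ge1$, the function $\mu$ is nondecreasing. Also, $\mu(s)=s\,\E_{s\lambda}[\lambda\cdot y]$ is real analytic and nonconstant, so it is strictly increasing. The integrand in (\ref{eq:NP}) is thus nonnegative. It is positive when $x<S<xN/L$ and $S\ne t$, because $0<\omega(S)<1$ there. This proves (\ref{eq:slope}). Finally, at $p=F_L(x)=F_N(t)$,
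\[
\frac{d}{dp}\log\beta_L(p)=\frac1{tF_N'(t)}-\frac1{xF_L'(x)}<0 .
\]
\end{IEEEproof}

The condition $\alpha\ge1$ enters only through Efron's theorem. We do not know whether Theorem~\ref{th:mono} holds for $\alpha<1$.

\section{Closed-Form Expressions for the Exponential RV Case}

For exponential RVs, the constant $\beta_L^*$ is explicit and any two numbers of fingers can be compared. The proof uses a transposition argument for normalized spacings, whose stochastic ordering was studied by Kochar and Korwar \cite{KK}.

\begin{theorem}\label{th:exp} (Gain from additional fingers)
Let $\alpha=1$. Then
\begin{equation}\label{eq:closed}
\beta_L^*=\left(\frac{N!}{L!\,L^{N-L}}\right)^{1/N}.
\end{equation}
For every $\lambda$, all $1\le L<L'\le N$ and all $x>0$,
\[
F_L(x)\le F_{L'}\big(x\,\beta_L^*/\beta_{L'}^*\big).
\]
For no $\lambda$ can the factor be reduced. In particular, the $(L+1)$th finger gains at most a factor $(1+1/L)^{(N-L)/N}$ in SNR.
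\end{theorem}

\begin{IEEEproof}
Let $v_j=j(u_j-u_{j+1})$, with $u_{N+1}=0$. Then $S_k=\sum_j\min(1,k/j)\,v_j$ for each $k$. The PDF $q(v)$ on $[0,\infty)^N$ is proportional to $\sum_\sigma\exp(-\sum_i\lambda_{\sigma(i)}u_i)$, where $\sigma$ runs over all permutations. Comparing the volumes of two simplices, we find that $F_L(x)/F_N(x)\to\prod_{j>L}(j/L)$ as $x\to0$. Together with (\ref{eq:small}), this proves (\ref{eq:closed}). Sharpness also follows from (\ref{eq:small}).

It suffices to prove the inequality for $L'=L+1$. For real $\ell\in[L,L+1]$, put
\[
b_j=\min(1,\ell/j),\qquad z_j=b_jv_j,\qquad W=\sum_jz_j .
\]
As a function of $u$, the PDF $q$ is symmetric and convex, hence Schur-convex, and it is decreasing. Moving mass from $v_{j+1}$ to $v_j$ fixes $S_N$ and lowers no $S_k$, so it does not lower $q$. Reducing $v_{j+1}$ further does not lower $q$ either. Since $b_j\ge b_{j+1}$, moving mass from $z_{j+1}$ to $z_j$ is a combination of these two operations. Hence, at points with $z_j>z_{j+1}$, the PDF of $z$ is at least its value with these two coordinates exchanged. It follows that $\E[z_j\mid W=w]$ is nonincreasing in $j$.

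Set $w=x(\ell/L)^{(N-L)/N}$, and let $f_W$ be the PDF of $W$. Since $\ell\,\partial W/\partial\ell=\sum_{j>L}z_j$ for $L<\ell<L+1$,
\[
\ell\,\frac{d}{d\ell}\Pr[W\le w]
=f_W(w)\left(\frac{N-L}{N}\,w-\sum_{j>L}\E[z_j\mid W=w]\right)\ge0 .
\]
Comparing $\ell=L$ with $\ell=L+1$ completes the proof, because $\beta_L^*/\beta_{L+1}^*=(1+1/L)^{(N-L)/N}$.
\end{IEEEproof}

For example, with $N=8$ Rayleigh paths and $L=4$ fingers, the penalty is below $1.03$~dB for every profile and every outage level. The elementary bound $S_L\ge LS/N$ gives only $3.01$~dB.

\section{Application Examples}

\subsection{Capture Probability of GSC RAKE Receivers}

The capture probability considered in \cite{NYAK} is $\Pr[S_L/S>T]$. In the model (\ref{eq:model}), Theorem~\ref{th:main} shows that $\Pr[S_L/S>T\mid S=t]$ is nondecreasing in $t$ and is never below the i.i.d.\ value $\Pr[C_L(D)>T]$. A number of fingers that meets a capture target for i.i.d.\ paths therefore meets it for every profile and at every fade depth.

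For an exponentially decaying profile $\bar\gamma_i\propto e^{-\delta i}$, $\delta\ge0$, with fixed total mean $\bar\gamma$,
\[
\lambda_{i+1}-\lambda_i=\frac{\alpha}{\bar\gamma}\big(1-e^{-N\delta}\big)e^{\delta i}.
\]
All these gaps increase with $\delta$. Hence the conditional capture probability is also nondecreasing in the decay rate.

\subsection{Outage Probability Subject to Self-Interference}

Let $\epsilon\in[0,1]$ be the self-interference coefficient. The outage event in \cite{NYAK} is $S_L<T\,[1+\epsilon(S-S_L)]$. Conditioning on $S$ and applying Theorem~\ref{th:main}, we get
\[
P_{\rm out}\le\int_0^\infty\Pr\!\left[C_L(D)<\frac{T(1+\epsilon s)}{(1+\epsilon T)\,s}\right]dF_N(s),
\]
with equality for i.i.d.\ paths. The profile enters only through the law of the MRC output, so no sum over subsets of paths is required.

\subsection{Error Probability}

By (\ref{eq:bound}), $S\le_{\rm st}\beta_L^*S_L$. Thus GSC with its power raised by $\beta_L^*$ is at least as good as MRC for every error probability that is a nonincreasing function of the output SNR, and also for ergodic capacity.

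For binary signaling and $\alpha\ge1$, this penalty is again monotone. The conditional error probability at SNR $x$ is $\Gamma(b,x)/(2\Gamma(b))$, with $b=1/2$ for coherent and $b=1$ for differential phase-shift keying. With the power multiplied by $c$, the average error probability is
\[
P_L(c)=\frac{c^b}{2\Gamma(b)}\int_0^\infty F_L(x)\,x^{b-1}e^{-cx}\,dx .
\]
Suppose that $P_L(\beta c_0)=P_N(c_0)$, where $L<N$. Then $1<\beta<\beta_L^*$ by (\ref{eq:bound}). By Theorems~\ref{th:bound} and~\ref{th:mono}, the function $d(x)=F_L(x/\beta)-F_N(x)$ is positive below some $x_0$ and negative above it. The difference $P_L(\beta c)-P_N(c)$ has the sign of
\[
\int_0^\infty d(x)\,x^{b-1}e^{c(x_0-x)}\,dx ,
\]
which is strictly increasing in $c$. So $P_L(\beta c)>P_N(c)$ for $c>c_0$, and the penalty increases strictly with the SNR.

\subsection{Shadowing and Unequal Fading Parameters}

Let $\gamma_i=\Omega_iV_i$, where the $V_i$ are i.i.d.\ gamma RVs of shape $\alpha$. Let the positive vector $\Omega$ be independent of $V$, with an arbitrary joint law. Conditioning on $\Omega$ shows that
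\[
S\le_{\rm st}\beta_L^*S_L,\qquad \mathbf C(D)\le_{\rm st}\mathbf C(Y).
\]
This covers arbitrarily correlated shadowing. It also covers unequal Nakagami parameters $m_i\le\alpha$, because a gamma RV of shape $m_i<\alpha$ is a gamma RV of shape $\alpha$ times an independent beta RV. In this wider model we claim only these two bounds, and not monotonicity or sharpness.

\subsection{Tests for Equality of Variances}

Consider $N$ independent normal sample variances, each with $\nu\ge1$ degrees of freedom. They follow (\ref{eq:model}) with $\alpha=\nu/2$ and $\lambda_i=\nu/(2\sigma_i^2)$. Cochran's test rejects for large $C_1(Y)$, and Bartlett's test rejects for small $\prod_iY_i$. Both rejection indicators are Schur-convex. By Theorem~\ref{th:main}, the power of any Schur-convex test based on $Y$, conditional on the pooled variance, is nondecreasing in that variance and in each gap between the ordered precisions $1/\sigma_i^2$. For the gamma family, this strengthens the unbiasedness in \cite{CS} to monotone conditional power. It includes $\nu=1$, where the PDF is not log-concave.

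\appendices

\section{Derivation of the Two-Path Inequality}\label{ap:pair}

\begin{lemma}\label{lem:pair}
Let $r,s>0$ and $\delta\ge0$. Write $\bar u=s-u$ and
\[
c(v)=1-(1-e^{-\delta r})(1-e^{-\delta v}).
\]
For $0<u<s$, define
\begin{align*}
m_0(u)&=e^{\delta u}\big[g(u-r)G(\bar u)+G(u)g(\bar u-r)\big],\\
m_1(u)&=e^{\delta u}\int_0^\infty\big[c(v)\,g(u-r-v)g(\bar u)+g(u)g(\bar u-r-v)\big]dv .
\end{align*}
Then $\int_0^s h\,m_0\le\int_0^s h\,m_1$ for every bounded $h$ that is a nondecreasing function of $|u-s/2|$.
\end{lemma}

\begin{IEEEproof}
If $s\le r$, both functions vanish, so assume $s>r$. For $s/2\le y\le s$, put $\bar y=s-y$ and
\[
M(y)=\int_{\bar y}^{y}(m_1-m_0)\,du .
\]
Every set $\{h>a\}$ is the complement of an interval centered at $s/2$. By the layer-cake formula, it suffices to prove that $M(s)=0$ and $M\le0$.

Let $\kappa=1-e^{-\delta r}$, and define the absolutely continuous functions
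\begin{align*}
\Phi(u)&=G(u-r)G(\bar u)-G(u)G(\bar u-r),\\
B(u)&=\kappa\delta\int_0^u e^{\delta x}G(x-r)\,dx,\\
H(u)&=G(u)\,G(s-r-u).
\end{align*}
Integration by parts gives
\[
e^{\delta u}\int_0^\infty c(v)\,g(u-r-v)\,dv=e^{\delta u}G(u-r)-B(u).
\]
Hence, almost everywhere,
\begin{align*}
m_1(u)-m_0(u)&=-e^{\delta u}\Phi'(u)-B(u)g(\bar u)\\
&=\frac{d}{du}\big[B(u)G(\bar u)-e^{\delta u}\Phi(u)\big]
+\delta\big[e^{\delta(u-r)}H(u-r)-e^{\delta u}H(u)\big].
\end{align*}
We integrate over $[\bar y,y]$ and substitute $s-u$ for $u$ in the term containing $H(u-r)$. Since $\Phi(\bar y)=-\Phi(y)$ and $H(s-r-u)=H(u)$, we obtain
\begin{equation}\label{eq:M}
M(y)=-\big(e^{\delta y}+e^{\delta\bar y}\big)\Phi(y)+\big[B(y)G(\bar y)-B(\bar y)G(y)\big]-J,
\end{equation}
where
\[
J=\delta\int_{\bar y}^{y}\big[e^{\delta u}-e^{\delta(s-r-u)}\big]H(u)\,du .
\]
The bracket in $J$ is odd about $u_*=(s-r)/2$ and nonnegative to the right of $u_*$. The function $H$ is even about $u_*$, nonincreasing to the right of $u_*$, and supported on $[0,s-r]$. In particular, all three terms in (\ref{eq:M}) vanish at $y=s$, so $M(s)=0$.

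Now let $y<s$. Put
\[
\Pi=G(y)G(\bar y),\qquad \Lambda=\kappa\big(e^{\delta y}-e^{\delta\bar y}\big),\qquad
\zeta(x)=\frac{G(x-r)}{G(x)}=\Big(1-\frac rx\Big)_+^{\alpha}.
\]
The function $\zeta$ is nondecreasing on $(0,\infty)$. We treat the three terms of (\ref{eq:M}) in turn.
\begin{enumerate}
\item[i)] By definition, $\Phi(y)=\Pi\,[\zeta(y)-\zeta(\bar y)]$.

\item[ii)] Since $B\ge0$ and $G$ increases, $(B/G)'(x)\le B'(x)/G(x)=\kappa\delta e^{\delta x}\zeta(x)$. Integrating over $[\bar y,y]$ gives
\[
B(y)G(\bar y)-B(\bar y)G(y)\le\Pi\Lambda\,\zeta(y).
\]

\item[iii)] If $\bar y<y-r$, the interval $[\bar y,y-r]$ is centered at $u_*$. It therefore contributes nothing to $J$, and the same is true with $H$ replaced by a constant. In every case, the remaining interval $[\max(\bar y,y-r),\,y]$ lies to the right of $u_*$. There the bracket is nonnegative and $H(u)\ge H(y)=\Pi\,\zeta(\bar y)$. Thus
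\[
J\ge H(y)\,\delta\int_{\bar y}^{y}\big[e^{\delta u}-e^{\delta(s-r-u)}\big]du=\Pi\Lambda\,\zeta(\bar y).
\]
\end{enumerate}
Substituting into (\ref{eq:M}) and using $\kappa\le1$, we conclude that
\[
M(y)\le\Pi\,\big[\Lambda-e^{\delta y}-e^{\delta\bar y}\big]\big[\zeta(y)-\zeta(\bar y)\big]\le0 .
\]
\end{IEEEproof}

\section{Derivation of the Merging Inequality}\label{ap:merge}

On $\Delta$ we have $1-r=(y_i-r)+\sum_{j\ne i}y_j$. Insert this into (\ref{eq:shift}), apply (\ref{eq:gG}) to each summand, and sum over $i$. The result is
\begin{equation}\label{eq:split}
\frac{1-r}{\alpha}\,n(r)\psi(r)=\sum_i\int_0^{1-r}I_i(r+v)\,dv+\sum_{i<j}T_{ij},
\end{equation}
where
\[
T_{ij}=\int_\Delta\phi(y)\,e^{-\theta\cdot y}\big[g(y_i-r)G(y_j)+G(y_i)g(y_j-r)\big]\prod_{l\ne i,j}g(y_l)\,dy .
\]
All these integrals converge absolutely, since $\phi$ is bounded and $g$ is locally integrable.

In $T_{ij}$, fix the coordinates other than $i$ and $j$. Put $u=y_i$, $s=y_i+y_j$ and $\delta=\theta_j-\theta_i\ge0$. Then $e^{-\theta_iy_i-\theta_jy_j}=e^{-\theta_js}e^{\delta u}$, and $\phi$ is a nondecreasing function of $|u-s/2|$. We apply Lemma~\ref{lem:pair}, integrate over the other coordinates, and use (\ref{eq:shift}) to get
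\[
T_{ij}\le\int_0^{1-r}\big[(1-d_{ij}(v))\,I_i(r+v)+I_j(r+v)\big]dv,
\]
where
\[
d_{ij}(v)=\big(1-e^{-(\theta_j-\theta_i)r}\big)\big(1-e^{-(\theta_j-\theta_i)v}\big).
\]
With $a_i(v)=N-\sum_{j>i}d_{ij}(v)$, equation (\ref{eq:split}) now gives
\begin{equation}\label{eq:ai}
\frac{1-r}{\alpha}\,n(r)\psi(r)\le\int_0^{1-r}Z(1-r-v)\sum_i a_i(v)\,e^{-\theta_i(r+v)}\psi_i(r+v)\,dv .
\end{equation}

The coefficients $a_i(v)$ are nondecreasing in $i$, because increasing $i$ removes a nonnegative term from $\sum_{j>i}d_{ij}$ and increases none of the others. They also satisfy
\begin{align*}
\sum_i a_i(v)\,e^{-\theta_i(r+v)}
&=N\,R(r+v)-\sum_{i<j}\big(e^{-\theta_ir}-e^{-\theta_jr}\big)\big(e^{-\theta_iv}-e^{-\theta_jv}\big)\\
&=R(r)R(v).
\end{align*}
By Lemma~\ref{lem:swap} and Chebyshev's sum inequality with weights $\pi_i(r+v)$, the sum in (\ref{eq:ai}) is at most $R(r)R(v)\psi(r+v)$. Dividing by $R(r)$, we obtain
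\[
(1-r)Z(1-r)\psi(r)\le\alpha\int_0^{1-r}R(v)Z(1-r-v)\,\psi(r+v)\,dv .
\]
Finally, express $(1-r)Z(1-r)$ by the second identity in (\ref{eq:sum}) and set $x=r+v$. This gives (\ref{eq:merge}) and proves Lemma~\ref{lem:merge}.

\section{Derivation of the Tail Inequality}\label{ap:tail}

Define
\[
A(r)=\frac{\int_r^1 n\psi}{\int_r^1 n}\quad(0\le r<1),\qquad A(1)=\psi(1).
\]
Then $A$ is continuous on $[0,1]$, and $A(1)=\max\phi\ge\E_\theta\phi=A(0)$. We must show that $A(r)\ge A(0)$ for all $r$.

Suppose instead that $a=\min A<A(0)$. Let $r$ be the largest point at which $A=a$. Then $0<r<1$, and
\[
0=A'(r)=\frac{n(r)\,[A(r)-\psi(r)]}{\int_r^1 n},
\]
so $\psi(r)=a$. The function $U(x)=\int_x^1 n\,(\psi-a)$ vanishes at $r$ and at $1$. By the choice of $r$, it is positive between these points.

Since the $\theta_i$ are not all equal, $(\log R)''>0$. Hence $k(x)=R(x-r)/R(x)$ satisfies $k'<0$. Integration by parts gives
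\[
\int_r^1R(x-r)Z(1-x)\big[\psi(x)-\psi(r)\big]dx=-\int_r^1kU'=\int_r^1k'U<0 .
\]
This contradicts Lemma~\ref{lem:merge} and proves Lemma~\ref{lem:tail}.

\end{document}
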